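# Forward Mode Is Asymptotically Optimal among Monotone Programs on Multidimensional Periodic Evolution Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolution graph is the computational graph of a time-stepping scheme. The forward and reverse modes of algorithmic differentiation (AD) perform well on these graphs, and Crane et al. recently asked for a theoretical explanation.

We give one that applies to every *monotone* program, meaning one that uses only additions, multiplications and positive constants and treats the local partial derivatives as independent. This class contains vertex, edge and face elimination. Fix a stencil that is not contained in a line, and run it for $\tau$ steps on a periodic grid of side $n$. We prove that every monotone program for the Jacobian needs at least a $1-O(\min\{n,\tau\}^{-1/4})$ fraction of the multiplications of forward mode. One dimension is different: for a stencil of $k$ consecutive points on a ring, the optimal fraction tends to $(k-1)/k$.

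We also show that on an arbitrary mesh in which every site depends on itself, forward mode is optimal among monotone programs up to a factor of the maximum out-degree. Finally, we solve Minimum Edge Count exactly for the five-point stencil on every square torus of side at least 5.

## 1 Introduction.

Since the work of Bauer [1], the chain rule has been studied as a statement about paths. Let $D=(S\uplus I\uplus T,E)$ be a directed acyclic graph (DAG) with sources $S$, internal vertices $I$ and sinks $T$. Each edge $e$ is labeled by a local partial derivative $c_e$. The Jacobian entry of a source $x$ and a sink $z$ is
$$J_{xz}=\sum_{P:\,x\to z}\ \prod_{e\in P}c_e .$$

*Eliminating* an internal vertex removes it and joins each of its in-neighbors to each of its out-neighbors. Updating the labels takes one multiplication per such pair. Once all of $I$ is eliminated, the labels are the entries of the Jacobian. Griewank and Reese [7] posed the following problem, which is NP-complete [2].

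> **Structural Optimal Jacobian Accumulation**
> *Input:* A DAG $D=(S\uplus I\uplus T,E)$.
> *Problem:* Order $I$ so that eliminating its vertices takes as few multiplications as possible.

We write $\mathrm{OPT}(D)$ for the optimum. *Forward mode* eliminates in topological order, and *reverse mode* in the opposite order. If $S_y$ is the set of sources that reach $y$, then forward mode costs
$$\mathrm{Fwd}(D)=\sum_{y\in I}|S_y|\deg^+(y).$$

The graph $D_X$ left after eliminating a set $X\subseteq I$ does not depend on the order [2]. For $x,z\notin X$, it has the edge $(x,z)$ exactly when $D$ has an $x$–$z$ path whose internal vertices all lie in $X$ [3]. A second problem, motivated by Griewank's notion of scarcity [5], concerns the size of this graph.

> **Minimum Edge Count**
> *Input:* A DAG $D=(S\uplus I\uplus T,E)$.
> *Problem:* Choose $X\subseteq I$ to minimize $|E(D_X)|$.

Edge and face elimination are finer operations that can cost less than $\mathrm{OPT}(D)$ [14, 16]. Our lower bounds hold in a model containing all three. Regard the labels as independent commuting indeterminates. A *monotone program* is a straight-line program that starts from the labels and positive constants, uses $+$ and $\times$, and produces every nonzero $J_{xz}$. Let $\mathrm{Mon}(D)$ be the least number of multiplications in such a program, with additions free. Then
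$$\mathrm{Mon}(D)\le \mathrm{OPT}(D)\le \mathrm{Fwd}(D).$$

A *mesh* is a directed graph $G$ on $N$ *sites*, with a loop at every site. For $\tau\ge2$, its *evolution graph* has a vertex $(u,t)$ for each site $u$ and each *layer* $t\in\{0,\dots,\tau\}$. It has an edge from $(u,t)$ to $(v,t+1)$ for each arc $(u,v)$ of $G$ and each $t<\tau$. The vertices of one site form a path, which we call its *wire*.

The standard meshes come from a *stencil*, a finite set $\Sigma\subset\mathbb Z^d$ containing $0$. We write $k=|\Sigma|$. The sites are $\mathbb Z_n^d$ and the arcs are $(u,u+a)$ for $a\in\Sigma$, where $n$ is large enough that the points of $\Sigma$ are distinct modulo $n$. Call the resulting evolution graph $D(\Sigma,n,\tau)$. Let $b_t$ count the residues modulo $n$ that are sums of $t$ elements of $\Sigma$. Forward and reverse mode then both cost
$$\mathrm{Fwd}(D)=kN\sum_{t=1}^{\tau-1}b_t. \tag{1.1}$$

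Evolution graphs are the textbook example on which greedy elimination does poorly and the two basic modes do well [9, Chapter 10]. Crane et al. [3] used integer programming to solve six small instances, and forward mode was optimal on all six. They asked for a theoretical justification [3, Sections 5.3 and 7]. Their general guarantee for forward mode is a ratio of $2|S|$, which here is $2N$.

Lower bounds on the accumulation cost have been derived from vertex separators [13, 15], and from the numbers of edges and of Jacobian entries [3]; see also Mosenkis and Naumann [12]. For the five-point stencil $\{0,\pm e_1,\pm e_2\}$, the best of these three bounds is smaller than (1.1) by a factor of order $\min\{\tau,n^2\}$. The closest work in technique is that of Jerrum and Snir [10], who determined the monotone complexity of a product of dense matrices. We borrow their use of parse trees and of weights on monomials.

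In Section 2, we reduce lower bounds on $\mathrm{Mon}(D)$ to a packing problem for paths with two marked edges. In Section 3, a simple packing shows that forward mode is optimal up to the maximum out-degree on every mesh. Section 4 contains our main result: for every fixed stencil that is not contained in a line,
$$\mathrm{Mon}(D)\ \ge\ \bigl(1-O(\min\{n,\tau\}^{-1/4})\bigr)\,\mathrm{Fwd}(D).$$
No relation between $n$ and $\tau$ is required. On these graphs, therefore, no elimination heuristic, search method or exact solver can save a fixed percentage over forward mode as the grid and the number of steps grow.

In Section 5, we show that this fails for stencils of consecutive points in one dimension, where we determine the optimum. We also solve Minimum Edge Count for the five-point stencil. Throughout, $\nu=\min\{n,\tau\}$, $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Hidden constants depend only on the stencil.

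## 2 Lower Bounds from Marked Paths.

A *marked path* is a source–sink path $P$ together with two distinct edges of $P$. Deleting these edges leaves an *initial*, a *middle* and a *final part*. A vertex set $\Pi$ *catches* the marked path if $\Pi\subseteq V(P)$ and $\Pi$ meets all three parts.

For example, eliminating $y$ multiplies the labels of edges $(x,y)$ and $(y,z)$, and we associate the set $\{x,y,z\}$ with this multiplication. A monotone program may also multiply pieces of a path that are not adjacent, so in general the sets are larger. Proofs for this section are in Appendix A.1.

**Lemma 2.1.** *Given a monotone program for a DAG $D$, one can assign a vertex set $\Pi(g)$ to each multiplication $g$ so that:*

*(a) every marked path is caught by some $\Pi(g)$;*

*(b) for every source–sink path $P$, at least $|E(P)|-1$ multiplications $g$ satisfy $\emptyset\ne\Pi(g)\subseteq V(P)$.*

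Suppose that some marked paths carry nonnegative weights of total $w$, and that no vertex set catches weight more than $\rho$. Part (a) then gives
$$\mathrm{Mon}(D)\ge w/\rho. \tag{2.1}$$
We use this inequality in Section 4. Elsewhere an unweighted packing is enough.

**Lemma 2.2.** *Let $W_1,\dots,W_N$ be vertex-disjoint source–sink paths in a DAG $D$. For $i\ne j$, let $\mathcal P_{ij}$ be a set of marked paths with initial part in $W_i$ and final part in $W_j$. Suppose that, of any two members of $\mathcal P_{ij}$, one has a middle part that avoids the other path. Then*
$$\mathrm{Mon}(D)\ge\sum_i\bigl(|E(W_i)|-1\bigr)+\sum_{i\ne j}|\mathcal P_{ij}|.$$

## 3 Evolutions on Arbitrary Meshes.

We apply Lemma 2.2 to the wires. For each pair of sites we send one path along a shortest route at every possible departure time, as in the temporally repeated flows of Ford and Fulkerson [4]. This shows that every monotone program pays one multiplication for each pair consisting of a source and an internal vertex that depends on it.

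**Theorem 3.1.** *Let $D$ be an evolution graph on a mesh of maximum out-degree $\Delta$, loops included. Then*
$$\mathrm{Mon}(D)\ \ge\ \sum_{y\in I}|S_y|\ \ge\ \mathrm{Fwd}(D)/\Delta .$$
*There are meshes with arbitrarily large $\Delta$ and evolution graphs on them for which $\mathrm{Fwd}(D)=\Omega(\Delta)\cdot\mathrm{OPT}(D)$.*

The proof is in Appendix A.2. Reversing all edges gives the same guarantee for reverse mode, with the maximum in-degree in place of $\Delta$. The theorem needs no symmetry, so it covers unstructured meshes and domains with a boundary.

## 4 Multidimensional Stencils.

We now remove the factor $\Delta=k$.

**Theorem 4.1.** *Fix a stencil $\Sigma\subset\mathbb Z^d$ that is not contained in a line, and let $D=D(\Sigma,n,\tau)$. Then*
$$\mathrm{Mon}(D)\ge\bigl(1-O(\nu^{-1/4})\bigr)\,\mathrm{Fwd}(D).$$

To match (1.1), we need $k$ marked paths for each pair of sites and each departure time. A wire has only $k-1$ exits per step, so packing more paths between the same wires will not suffice. Instead, we let the directions in which a path travels depend on the step $a\in\Sigma$ that it marks. Proofs of the lemmas in this section are in Appendix A.3.

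### 4.1 Choosing Directions.

For $a\in\Sigma$, let $\hat a=(a,1)\in\mathbb Z^{d+1}$ be the corresponding step in space and time. We give $a$ a past direction $p_a$, a future direction $f_a$ and a waiting direction $r_a$, all in $\Sigma$. Define
$$F_a=\{\hat a+i\hat p_a+j\hat f_a:\ i,j\in\mathbb Z_{\ge0}\}.$$
If a path approaches a step $a$ in direction $p_a$ and leaves it in direction $f_a$, then $F_a$ contains the difference between any vertex after that step and any vertex before it. We make these sets disjoint, in the manner of a fooling set in communication complexity [11].

**Lemma 4.2.** *If $\Sigma$ is not contained in a line, the directions can be chosen so that for all $a,a'\in\Sigma$:*

*(i) $p_a,f_a,r_a$ are affinely independent, and $\hat a+j\hat f_a\notin\mathbb Z\hat p_a+\mathbb Z\hat r_a$ for all integers $j\ge0$;*

*(ii) $F_a\cap F_{a'}=\emptyset$ if $a\ne a'$;*

*(iii) if $F_a$ contains a positive integer multiple of $\hat r_{a'}$, then $F_{a'}$ contains no positive integer multiple of $\hat r_a$.*

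### 4.2 A Weighted Family of Paths.

Set $L=\lfloor\nu^{1/4}\rfloor$ and $M=L^3$. We may assume that $\nu$ is large, since otherwise Theorem 4.1 is vacuous. Then $M$ is much smaller than both $n$ and $\tau$. In particular, integer vectors with coordinates $O(M)$ are congruent modulo $n$ only when they are equal.

**Construction:** Fix $a\in\Sigma$ and abbreviate $p_a,f_a,r_a$ to $p,f,r$. The *position* of a vertex $(w,t)$ is $\mathrm{pos}(w,t)=w-tr\in\mathbb Z_n^d$. A step $c\in\Sigma$ changes the position by $\bar c=c-r$. Thus $r$ leaves the position unchanged, while $\bar p$ and $\bar f$ are linearly independent.

A path is specified by its first vertex and a word over $\Sigma$. The *displacement* of a word is the change of position that it causes. For each attainable displacement $\eta\in\mathbb Z_n^d$, fix a shortest word $Q_\eta$ with that displacement in which equal letters are consecutive. Let $\lambda(\eta)$ be its length. Padding with $r$ shows that exactly $b_t$ displacements satisfy $\lambda(\eta)\le t$.

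Choose a position $u$, an attainable displacement $\eta$, and an integer $t$ with
$$L\le t\le\tau-4M-L-2-\lambda(\eta).$$
Also choose a *parameter vector* $\omega=(\ell,\ell',m,m',h)\in[L]^2\times[M]^3$. These choices define a marked path with the word
$$r^{t-\ell}\,p^{\ell}\ \underline a\ f^{m}\ \cdot\ (pr)^h\,p^{M+m'-h}\,Q_\eta\,p^{M-m'}\ \cdot\ f^{M-m}\ \underline a\ p^{\ell'}\,r\cdots r .$$
The underlined steps are marked, and the final letters $r$ pad the word to length $\tau$. The source is chosen so that the first marked edge leaves the vertex of position $u$ in layer $t$. The second marked edge then enters the vertex of position $v$ in layer $t'$, where
$$v=u+2\bar a+M\bar f+2M\bar p+\eta,\qquad t'=t+3M+2+h+\lambda(\eta). \tag{4.1}$$
Note that $u$ and $v$ determine $\eta$, independently of $\omega$.

We divide the vertices of the path into seven consecutive pieces.

| Part | Piece | Positions | Layers |
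|---|---|---|---|
| initial | initial wait | $u-\ell\bar p$ | below $t-\ell$ |
| initial | approach | $u-i\bar p$, $0\le i\le\ell$ | $t-i$ |
| middle | first ray | $u+\bar a+j\bar f$, $0\le j\le m$ | $t+1+j$ |
| middle | bridge | | between the rays |
| middle | second ray | $v-\bar a-j\bar f$, $0\le j\le M-m$ | $t'-1-j$ |
| final | exit | $v+i\bar p$, $0\le i\le\ell'$ | $t'+i$ |
| final | final wait | $v+\ell'\bar p$ | above $t'+\ell'$ |

Each choice of $(a,u,\eta,t,\omega)$ receives weight $L^{-2}M^{-3}$. For fixed $(a,u,\eta,t)$, weight is therefore probability over a uniformly random $\omega$. Call a path *clean* if no vertex of its middle part has a position in $u+\{-L,\dots,L\}\bar p$. We keep only the clean paths.

The parameters $m$ and $m'$ spread the bridge over a two-dimensional patch. Its sequence of positions does not depend on $t$, and it satisfies the following bound.

**Lemma 4.3.** *Fix $a,u,\eta$ and a position $w$. Over a uniformly random $\omega$, the expected number of bridge vertices with position $w$ is $O(1/M)$.*

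We need two facts about the whole family.

**Lemma 4.4.** *The clean paths have total weight at least $(1-O(1/L))\,\mathrm{Fwd}(D)$.*

**Lemma 4.5.** *Every vertex set catches clean paths of total weight at most $1+O(1/L)$.*

Lemma 4.5 is the central step. The random parameters ensure that a set catches substantial weight only if it determines one of the marked edges and has vertices close to that edge on both sides. Lemma 4.2 then allows this for at most one letter $a$, and at only one of its two marks.

Theorem 4.1 follows by substituting Lemmas 4.4 and 4.5 into (2.1).

### 4.3 Limits of the Theorem.

The error term cannot be dropped for all stencils. Take $\Sigma=\{0,e_1,e_2\}$, $\tau=4$ and $n\ge4$. Forward mode costs $3(3+6+10)=57$ multiplications per site. Eliminating layers $1$, $3$ and $2$ in that order costs $9+9+36=54$.

The restriction to monotone programs also matters. If division is allowed and the wire labels are nonzero, the normalization of Griewank and Vogel [8] rescales every wire label to $1$. Forward mode then needs only a $(k-1)/k+o(1)$ fraction of its original multiplications. We make no claim about programs that divide or subtract.

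## 5 Exact Results for Vertex Elimination.

Both results in this section use a formula for degrees in $D_X$. Proofs are in Appendix A.4. For a set $A$ of sites, let $\Gamma(A)$ be the set of sites with an arc into $A$. It contains $A$, and we write $\partial A=\Gamma(A)\setminus A$.

**Lemma 5.1.** *Let $D$ be an evolution graph, let $X\subseteq I$, and let $z\notin X$ lie in layer $t\ge1$. Let $R$ consist of $z$ and the vertices of $X$ that reach $z$ through $X$, and let $R_\theta$ be the set of sites of $R$ in layer $\theta$. Then the following hold in $D_X$.*

*(a) For $1\le\theta\le t$, the in-neighbors of $z$ in layer $\theta-1$ have the sites $\Gamma(R_\theta)\setminus R_{\theta-1}$.*

*(b) $\deg^-(z)=1+\sum_{\theta=1}^t|\partial R_\theta|$.*

*(c) For $1\le\theta\le t$, the wire of each site in $\Gamma(R_\theta)$ carries an in-neighbor of $z$ below layer $\theta$.*

### 5.1 One-Dimensional Stencils.

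Let $\Sigma=\{0,\dots,k-1\}\subset\mathbb Z$. Translating a stencil does not change its evolution graph up to isomorphism, so this covers every stencil of $k$ consecutive points. Here $b_t=\min\{(k-1)t+1,\,n\}$. Define
$$C(1)=0,\qquad C(\tau)=\min_{i+j=\tau,\ i,j\ge1}\bigl(C(i)+C(j)+b_ib_j\bigr).$$
This is the dynamic program for bracketing a chain of sparse matrices [6], which corresponds to eliminating whole layers at a time. No other vertex order does better.

**Theorem 5.2.** *Let $n\ge k\ge2$ and $D=D(\{0,\dots,k-1\},n,\tau)$. Then $\mathrm{OPT}(D)=n\,C(\tau)$. Moreover, for fixed $k$, both $\mathrm{OPT}(D)$ and $\mathrm{Mon}(D)$ equal*
$$\Bigl(\frac{k-1}{k}+O(\nu^{-1/2})\Bigr)\mathrm{Fwd}(D).$$

For the three-point stencil, the best possible saving over forward mode thus tends to one third.

### 5.2 Minimum Edge Count.

For the five-point stencil, one should eliminate either nothing or everything.

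**Theorem 5.3.** *Let $D=D(\{0,\pm e_1,\pm e_2\},n,\tau)$ with $n\ge5$. Then*
$$\min_{X\subseteq I}|E(D_X)|=\min\{5\tau n^2,\ n^4\}.$$

This settles the two instances whose optimum is marked unknown in the Minimum Edge Count tables of [3]. The instance 2d10x10x5 ($n=10$, $\tau=6$) has optimum $3000$, and 2d10x10x10 ($n=10$, $\tau=11$) has optimum $5500$. The text of the appendix of [3] attributes the value $625$ to 2d10x10x5, but its tables show that this value belongs to 2d5x5x5.

## 6 Conclusion

We have shown that forward and reverse mode are asymptotically optimal among monotone programs for every fixed non-collinear stencil on a periodic grid. On an arbitrary mesh they lose at most a factor of the maximum degree. For stencils of $k$ consecutive points on a ring, the best possible saving tends to a $1/k$ fraction.

We have not proved that forward mode is *exactly* optimal for the five-point stencil, as the computations of [3] suggest. Section 4.3 shows that such a proof would have to use properties of that particular stencil. We also do not know the leading constant for collinear stencils with gaps, such as $\{0,1,3\}$, or for grids with a boundary. Finally, it would be interesting to know whether a program that divides but never subtracts can beat normalization by a constant factor.

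## A Deferred Proofs

### A.1 Deferred Proofs from Section 2

**Proof of Lemma 2.1.** Identify a product of distinct labels with its set of edges. Define the boundary of an edge set $F$ as the formal sum
$$\mathrm{bd}(F)=\sum_{(x,y)\in F}(y-x).$$
If $F$ is a subset of a path, the support of $\mathrm{bd}(F)$ consists of the endpoints of the maximal subpaths of $F$. Different subsets of one path have different boundaries.

Set $\Pi(g)=\emptyset$ if no output depends on $g$. Now let $h$ be an input or a step on which some output $J_{xz}$ depends. Nothing cancels, so induction from the output gives a monomial $\mu$ such that $\mu\mu'$ occurs in $J_{xz}$ for every monomial $\mu'$ of $h$. Hence all monomials of $h$ are edge sets with the same boundary $z-x-\mathrm{bd}(\mu)$. Denote it by $\mathrm{bd}(h)$. For a multiplication $g=h_1\times h_2$, let $\Pi(g)$ be the union of the supports of $\mathrm{bd}(h_1)$ and $\mathrm{bd}(h_2)$.

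Fix a source–sink path $P$ and trace its monomial back from the output. At an addition, move to an operand that contains the current monomial. At a multiplication, factor the current monomial into monomials of the two operands, and continue with each nonconstant factor. This yields a tree whose leaves are the edges of $P$, so it has $|E(P)|-1$ branchings.

At a branching, a multiplication $g$ splits a set $F\subseteq E(P)$ into nonempty sets $F_1$ and $F_2$. The set $\Pi(g)$ consists of the endpoints of their maximal subpaths, so $\emptyset\ne\Pi(g)\subseteq V(P)$. Different branchings have different sets $F$, hence different boundaries, hence different multiplications. This proves (b).

For (a), let $e$ and $e'$ be the marked edges, with $e$ first. Take the branching with, say, $e\in F_1$ and $e'\in F_2$. The maximal subpath of $F_1$ through $e$ starts in the initial part and ends in the middle part. The maximal subpath of $F_2$ through $e'$ ends in the final part. ∎

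**Proof of Lemma 2.2.** Suppose that $\Pi(g)$ catches a member of $\mathcal P_{ij}$. In topological order, its first vertex lies on $W_i$ and its last on $W_j$, so it determines $(i,j)$. It cannot catch two members of $\mathcal P_{ij}$, since it would meet the middle part of each while being contained in both.

By Lemma 2.1(a), there are thus $\sum_{i\ne j}|\mathcal P_{ij}|$ multiplications whose sets meet two of the paths $W_i$. By Lemma 2.1(b), each $W_i$ contains the nonempty sets of $|E(W_i)|-1$ further multiplications. ∎

### A.2 Deferred Proofs from Section 3

**Proof of Theorem 3.1.** Let $u\ne v$ be sites at distance $\delta<\tau$, and fix a shortest route $u=w_0,\dots,w_\delta=v$ in the mesh. For $0\le t\le\tau-\delta-1$, let $P_t$ follow the wire of $u$ up to layer $t$, then the route, and then the wire of $v$. Mark the edges leaving layers $t$ and $t+\delta$.

The middle part of $P_t$ is $\{(w_i,t+i):i\in[\delta]\}$. If $t'>t$, then in layer $t+i$ the path $P_{t'}$ is at a site $w_j$ with $j<i$. So the middle part of $P_t$ avoids $P_{t'}$. Lemma 2.2, applied to the wires, gives
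$$\mathrm{Mon}(D)\ge\sum_{u,v}\bigl(\tau-\max\{1,\mathrm{dist}(u,v)\}\bigr)_+=\sum_{y\in I}|S_y|.$$
The equality holds because, by the loops, $(u,0)$ reaches $(v,t)$ exactly when $\mathrm{dist}(u,v)\le t$. The second inequality of the theorem follows from $\deg^+(y)\le\Delta$.

For tightness, take $m^3$ complete digraphs with loops, each on $m\ge2$ sites. Choose one *hub* in each, and join the hubs in a cycle with arcs in both directions. Then $N=m^4$ and $\Delta=m+2$. Let $\tau=2N$. Every vertex in a layer $t\ge N$ is reached by all sources, so $\mathrm{Fwd}(D)\ge mN^2\tau/2$.

Now first eliminate all $(w,t)$ such that $w$ is not a hub and $m\nmid t$. These eliminations take place inside $N\tau/m^2$ blocks, each formed by one complete digraph and the layers $jm,\dots,(j+1)m$ for some $j$. A block has $O(m^2)$ vertices, so it costs $O(m^6)$. The total is $O(N\tau m^4)=O(N^2\tau)$.

Each block retains $O(m)$ vertices and hence $O(m^2)$ edges. Including the edges between different hubs, $O(N\tau)$ edges remain. Forward mode finishes at a cost of at most $N$ per remaining edge. Thus $\mathrm{OPT}(D)=O(N^2\tau)$. ∎

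### A.3 Deferred Proofs from Section 4

**Proof of Lemma 4.2.** Choose an affine function $\varphi$ that is injective on $\Sigma$. Scale and shift it so that its maximum on $\Sigma$ is $\varphi(\alpha)=1$ and its minimum is $\varphi(\beta)=0$.

Since $\Sigma$ is not contained in a line, some affine function $\psi$ vanishes at $\alpha$ and $\beta$ but not on all of $\Sigma$. Scale it so that $\max_\Sigma|\psi|=\psi(\gamma)=1$ for some $\gamma\in\Sigma$. Then $\hat\alpha,\hat\beta,\hat\gamma$ are linearly independent. Regard $\varphi$ and $\psi$ as linear functions on $\mathbb R^{d+1}$, with $\varphi(\hat a)=\varphi(a)$ and $\psi(\hat a)=\psi(a)$. Set
$$(p_a,f_a,r_a)=\begin{cases}(\gamma,\alpha,\beta)&\text{if }a=\alpha,\\(\beta,\gamma,\alpha)&\text{if }a=\gamma,\\(\alpha,\beta,\gamma)&\text{otherwise.}\end{cases}$$

Call $\alpha,\beta,\gamma$ the *corners*. Each corner satisfies $f_a=a$, and $a\mapsto r_a$ permutes the corners in a 3-cycle. If $a$ is not a corner, then $\varphi(a)$ and $\varphi(\gamma)$ are distinct numbers in $(0,1)$. Therefore
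$$\varphi(a)\not\equiv c\,\varphi(\gamma)\pmod 1\qquad\text{for }c\in\{0,1\}. \tag{A.1}$$

(i) Affine independence is clear, and so is the second claim when $a$ is a corner. Suppose that $a$ is not a corner and that $\hat a+j\hat\beta=i\hat\alpha+c\hat\gamma$ for integers $i,c$. Applying $\psi$ gives $c=\psi(a)\in\{-1,0,1\}$. Applying $\varphi$ gives $\varphi(a)=i+c\varphi(\gamma)$, so $c=-1$ by (A.1). The last coordinate then gives $i=j+2$. Hence $\varphi(a)+\varphi(\gamma)\ge2$, a contradiction.

(ii) We have
$$F_\alpha=\{i\hat\gamma+j\hat\alpha\},\qquad F_\beta=\{i\hat\alpha+j\hat\beta\},\qquad F_\gamma=\{i\hat\beta+j\hat\gamma\},$$
each with $i\ge0$ and $j\ge1$. These sets are disjoint by linear independence.

If $a$ is not a corner, every point of $F_a$ has $\psi=\psi(a)$ and $\varphi\equiv\varphi(a)\pmod1$. So the sets of different non-corners are disjoint. Suppose that a point of $F_a$ also lies in the set of a corner, and let $c\ge0$ be its coefficient of $\hat\gamma$. Then $c=\psi(a)\le1$ and $\varphi(a)\equiv c\varphi(\gamma)\pmod 1$, contrary to (A.1).

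(iii) The direction $r_{a'}$ is a corner, so the positive integer multiples of $\hat r_{a'}$ lie in $F_{r_{a'}}$. By (ii), a failure of (iii) forces $a=r_{a'}$ and $a'=r_a$. This is impossible in a 3-cycle. ∎

**Proof of Lemma 4.3.** The vertices along $(pr)^hp^{M+m'-h}$ have positions $u+\bar a+m\bar f+i\bar p$ with $0\le i\le2M$, and each position occurs at most twice. By linear independence, $w$ has this form for at most one value of $m$. These vertices contribute at most $2/M$.

The vertices along $p^{M-m'}$ have distinct positions $v-\bar a-(M-m)\bar f-i\bar p$ with $0\le i\le M$. For the same reason, they contribute at most $1/M$.

Let $\eta_i$ be the displacement of the first $i$ letters of $Q_\eta$. The corresponding vertex has position
$$u+\bar a+m\bar f+(M+m')\bar p+\eta_i .$$
For each $i$, at most one pair $(m,m')$ makes this equal to $w$. Such a pair can exist only if $\eta_i$ lies, modulo $n$, in a fixed box of side $O(M)$.

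Since $Q_\eta$ is shortest, it omits the letter $r$, and each of its at most $k-1$ runs has fewer than $n$ letters. Along a run, some coordinate changes at each step by the same nonzero integer of size $O(1)$. That coordinate takes each value modulo $n$ only $O(1)$ times. So $O(M)$ indices $i$ qualify, and these vertices contribute $O(M)/M^2$. ∎

**Proof of Lemma 4.4.** Let $B=\sum_{s=1}^{\tau-1}b_s$, so that $\mathrm{Fwd}(D)=kNB$. It suffices to show that, for fixed $a$ and $u$, the clean paths have weight at least $(1-O(1/L))B$.

We first bound $B$ from below. The sequence $b_s$ is nondecreasing, so $B\ge\lfloor\tau/2\rfloor\, b_{\lceil\tau/2\rceil}$. A sum of $2s$ elements of $\Sigma$ is twice a sum of at most $s$ elements, plus the sum of a subset of $\Sigma$. Hence $b_{2s}\le2^kb_s$. The displacements $i\bar p+j\bar f$ with $i,j\in[M]$ are distinct, so $b_{\lceil\tau/2\rceil}\ge b_{2M}\ge M^2$. Together these give
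$$b_\tau=O(B/\tau)\qquad\text{and}\qquad\tau=O(B/M^2).$$

The number of admissible pairs $(\eta,t)$ is
$$\sum_\eta\bigl(\tau-4M-2L-1-\lambda(\eta)\bigr)_+=\sum_{s=0}^{\tau-4M-2L-2}b_s\ \ge\ B-O(Mb_\tau)=\bigl(1-O(M/\tau)\bigr)B .$$

It remains to discount the paths that are not clean. The first ray never has a position in $u+\{-L,\dots,L\}\bar p$. Indeed, $\bar a+j\bar f=i\bar p$ would give $\hat a+j\hat f=i\hat p+(j+1-i)\hat r$, contrary to Lemma 4.2(i).

The second ray can have such a position only if $v-u=\bar a+j\bar f+i\bar p$ with $0\le j\le M$ and $|i|\le L$. This affects $O(LM)$ values of $\eta$, and hence weight $O(LM\tau)=O(BL/M)$.

By Lemma 4.3, the bridge has such a position with probability $O(L/M)$. Since $M/\tau\le1/L$ and $L/M\le1/L$, the lemma follows. ∎

**Proof of Lemma 4.5.** Let $\Pi$ be a set that catches some clean path. Its vertices lie in distinct layers, and we order them by layer. Let $x$ be the first and $z$ the last. Let $x'$ be the last vertex of $\Pi$ within $2M$ layers of $x$, and let $z'$ be the first within $2M$ layers of $z$. The differences $x'-x$ and $z-z'$ have unique representatives in $\mathbb Z^{d+1}$ with coordinates $O(M)$, and we identify them with these representatives.

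Fix $a$, and consider the clean paths with letter $a$ that $\Pi$ catches. On each of them, $x$ is in the initial part and $z$ is in the final part. Hence
$$u\in\mathrm{pos}(x)+\{0,\dots,L\}\bar p,\qquad v\in\mathrm{pos}(z)-\{0,\dots,L\}\bar p. \tag{A.2}$$

Let $y$ be the first vertex of $\Pi$ whose position is outside $\mathrm{pos}(x)+\{0,\dots,L\}\bar p$. On each of our paths, this set contains the positions of all initial vertices from $x$ onward. It is contained in $u+\{-L,\dots,L\}\bar p$, so by cleanness it contains no position of a middle vertex. Since $\Pi$ meets the middle part, $y$ exists and lies in the middle part. Note that $y$ depends only on $\Pi$ and $a$. We split the paths according to the piece that contains $y$.

*Case 1: $y$ is on the bridge.* By (A.2), there are at most $(L+1)^2$ choices of $(u,v)$, and hence of $(u,\eta)$. Fix one choice, and fix $\omega$. Changing $t$ only shifts the bridge in time. So the number of values of $t$ that put $y$ on the bridge is at most the number of bridge vertices with position $\mathrm{pos}(y)$. By Lemma 4.3, these paths have total weight $O(L^2/M)$.

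*Case 2: $y$ is on the first ray.* Write $u=\mathrm{pos}(x)+i\bar p$. Then
$$\mathrm{pos}(y)-\mathrm{pos}(x)=i\bar p+\bar a+j\bar f$$
for some $0\le i\le L$ and $0\le j\le M$, where $y$ lies in layer $t+1+j$. This equation determines $i$ and $j$. All paths in this case therefore share the same $u$ and $t$.

Let $\Lambda$ be the set of vertices with position $u+\bar a+j'\bar f$ in layer $t+1+j'$, for $0\le j'\le M$. It contains the first ray of each of these paths. Let $y'$ be the first vertex of $\Pi$ after $y$ that is not in $\Lambda$. It exists because $z$ lies above layer $t+3M$. On each path, $y'$ is on the bridge, the second ray, the exit or the final wait.

Fix one of the at most $L+1$ choices of $v$. By Lemma 4.3, $y'$ is on the bridge with probability $O(1/M)$. If $y'$ is on the second ray, its position determines its index on that ray. Its layer then determines $t'$, and (4.1) determines $h$. So this happens with probability at most $1/M$. The same argument applies to the exit. Summing over $v$, these paths have total weight $O(L/M)$.

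On the remaining paths, $y'$ and all later vertices of $\Pi$ are in the final wait. Thus $v=\mathrm{pos}(z)-\ell'\bar p$. For each $\omega$ there is at most one such path, so their total weight is at most $1$. Those with $x$ in the initial wait have $\ell=i$, and so have weight at most $1/L$. Call the others *left-tight*. On them, $x$ is on the approach.

Suppose that a left-tight path exists. The vertices of $\Pi$ before $y'$ then lie in layers $t-L$ through $t+M+1$, and the rest lie above layer $t+3M+2$. Since $L+M+1\le 2M$, the vertex $x'$ is the last one before $y'$, so $x'\in\Lambda$. Likewise $z'$ is $y'$ or a later vertex, so it is in the final wait. Consequently,
$$x'-x\in F_a\qquad\text{and}\qquad z-z'\in\mathbb Z_{\ge0}\,\hat r_a. \tag{A.3}$$

*Case 3: $y$ is on the second ray.* This is Case 2 with time reversed. The difference $\mathrm{pos}(z)-\mathrm{pos}(y)$ determines $v$ and $t'$. Let $\Lambda$ be the set of vertices with position $v-\bar a-j'\bar f$ in layer $t'-1-j'$, for $0\le j'\le M$. Let $y'$ be the last vertex of $\Pi$ before $y$ that is not in $\Lambda$.

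For each of the at most $L+1$ choices of $u$, the vector $\omega$ determines $t$ by (4.1). The vertex $y'$ is on the bridge with probability $O(1/M)$. If it is on the first ray or on the approach, then in either case it determines $t$ and hence $h$. These paths have total weight $O(L/M)$.

On the remaining paths, $y'$ and $x$ are in the initial wait, so $u=\mathrm{pos}(x)+\ell\bar p$. Their total weight is at most $1$. Those with $z$ in the final wait have a prescribed $\ell'$, and so have weight at most $1/L$. Call the others *right-tight*. If one exists, then as in Case 2,
$$z-z'\in F_a\qquad\text{and}\qquad x'-x\in\mathbb Z_{\ge0}\,\hat r_a. \tag{A.4}$$

*Combining the cases.* Summed over all $a$, the caught paths that are not tight have weight $O(L^2/M+1/L)=O(1/L)$. The tight paths form $2k$ classes, indexed by a letter and a side, and each class has weight at most $1$. We claim that at most one class is nonempty.

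The vertices $x,x',z',z$ do not depend on the letter. By (A.3) and Lemma 4.2(ii), all left-tight paths have the same letter. By (A.4), the same holds for right-tight paths.

Suppose that there is a left-tight path with letter $a$ and a right-tight path with letter $a'$, where possibly $a=a'$. Then $x'-x\in F_a$ is a multiple of $\hat r_{a'}$, and $z-z'\in F_{a'}$ is a multiple of $\hat r_a$. Both multiples are positive, because neither set contains $0$. This contradicts Lemma 4.2(iii). So $\Pi$ catches weight at most $1+O(1/L)$. ∎

### A.4 Deferred Proofs from Section 5

**Proof of Lemma 5.1.** The vertices of layer $\theta-1$ with an edge into $R$ are those with a site in $\Gamma(R_\theta)$. Among them, the eliminated ones form $R_{\theta-1}$. The others are exactly the in-neighbors of $z$ in that layer, by the description of $D_X$ in Section 1. This proves (a).

Their number is $|\partial R_\theta|+|R_\theta|-|R_{\theta-1}|$. Summing over $\theta$, with $R_0=\emptyset$ and $|R_t|=1$, gives (b).

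For (c), take $w\in\Gamma(R_\theta)$ and descend its wire from $(w,\theta-1)$ to the first vertex outside $X$. That vertex is an in-neighbor of $z$. ∎

**Proof of Theorem 5.2.** Put $s=k-1$.

*The exact formula.* Suppose that only whole layers have been eliminated. If the nearest remaining layers are $i$ below and $j$ above a given layer, then eliminating it costs $nb_ib_j$. So $\mathrm{OPT}(D)\le nC(\tau)$.

Conversely, consider any order, and the moment at which $y=(v,t)$ is eliminated. Let $(v,t-i)$ and $(v,t+j)$ be the nearest surviving vertices on its wire. Apply Lemma 5.1 to $y$. The $i$ sets $R_{t-i+1},\dots,R_t$ contain $v$.

If $\Gamma(R_\theta)=\mathbb Z_n$ for one of them, then $\deg^-(y)\ge n$ by (c). Otherwise each satisfies $|\partial R_\theta|\ge s$. This is because $\Gamma(R_\theta)$ arises from $R_\theta$ by adding $\{0,-1\}$ a total of $s$ times, and each addition enlarges a nonempty proper subset of $\mathbb Z_n$. Then $\deg^-(y)\ge si+1$ by (b).

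In both cases $\deg^-(y)\ge b_i$, and symmetrically $\deg^+(y)\ge b_j$. The eliminations on one wire successively merge its $\tau$ unit intervals, so together they cost at least $C(\tau)$. Summing over the wires gives $\mathrm{OPT}(D)\ge nC(\tau)$.

*The asymptotic upper bound.* Let $B=\sum_{t=1}^{\tau-1}b_t=\Theta(\tau\nu)$, so that $\mathrm{Fwd}(D)=knB$. Let $m=\lceil\sqrt\nu\,\rceil$. First eliminate, in forward order, the internal layers whose index is not divisible by $m$. This costs $O(\tau m)$ per site. Then eliminate the remaining internal layers in forward order. The cost of this per site is at most
$$(sm+1)\sum_{0<jm<\tau}b_{jm}\ \le\ \Bigl(s+\frac1m\Bigr)\sum_{t=1}^{\tau+m}b_t=\Bigl(s+\frac1m\Bigr)\bigl(B+O(m\nu)\bigr).$$
Hence $\mathrm{OPT}(D)\le\bigl(s+O(\nu^{-1/2})\bigr)nB$.

*The asymptotic lower bound.* Fix a site $u$ and an integer $\delta$ with $s<\delta<n$. For $j\in[s]$, consider the route
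$$u,\ \ u+j,\ \ u+j+s,\ \ u+j+2s,\ \dots,\ \ u+\delta .$$
Its inner sites are all the $u+j+is$ with $i\ge0$ and $j+is<\delta$. It has at least $2$ and at most $\lceil\delta/s\rceil+1$ steps. For each departure layer $0\le t\le\tau-\lceil\delta/s\rceil-1$, extend the route along the wires of $u$ and $u+\delta$, and mark its first and last step.

A vertex in a middle part lies on neither of these wires, and it determines $j$ and $t$. So Lemma 2.2 applies, and
$$\mathrm{Mon}(D)\ \ge\ ns\sum_{\delta=s+1}^{n-1}\bigl(\tau-\lceil\delta/s\rceil\bigr)_+\ \ge\ ns\,(B-k\tau)=\bigl(s-O(1/\nu)\bigr)nB .$$
The second inequality uses $\sum_{\delta=0}^{n-1}(\tau-\lceil\delta/s\rceil)_+=\sum_{t=0}^{\tau-1}b_t$. Since $\mathrm{Mon}(D)\le\mathrm{OPT}(D)$, the two bounds prove the theorem. ∎

The last theorem uses a standard fact about vertex cuts in the torus, which we prove for completeness.

**Lemma A.1.** *Consider the five-point mesh on $\mathbb Z_n^2$ with $n\ge5$. Let $A$ be a set of sites, and let $A'$ be the complement of $\Gamma(A)$. If $A$ and $A'$ are nonempty, then $|\partial A|\ge4$. If both have at least two sites, then $|\partial A|\ge5$.*

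**Proof.** Let $Z=\partial A$ and suppose that $|Z|\le4$. There are no arcs between $A$ and $A'$. This is the only property we use, so the two sets play symmetric roles.

Some row and some column avoid $Z$. Their union is connected, so we may assume that it lies in $A'$. Every row or column that meets $A$ then also meets $A'$. Being a cycle, it contains at least two sites of $Z$.

Suppose that $|A|\ge2$, and without loss of generality that $A$ meets two rows. These two rows contain all of $Z$, and hence all of $A$. But a site of $A$ has a vertical neighbor outside both rows. That neighbor lies in $A'$, a contradiction. So $A$ is a single site, and $Z$ consists of its four neighbors. ∎

**Proof of Theorem 5.3.** Let $N=n^2$. The choices $X=\emptyset$ and $X=I$ leave $5\tau N$ edges and at most $N^2$ edges, respectively. For the lower bound, fix $X$, and call the vertices outside $X$ *survivors*.

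Call $(v,\theta)\in X$ *isolated* if the vertices of the four neighboring sites in layer $\theta$ all survive. Charge each isolated vertex $(v,\theta)$ to the internal survivor $(v+e_1,\theta)$. No survivor is charged twice.

For a site $v$, let $E_v$ be the number of edges of $D_X$ with head on its wire. Let $i_v$ and $c_v$ be the numbers of isolated and of charged vertices on that wire. Since $\sum_vi_v=\sum_vc_v$, it suffices to prove that
$$E_v+i_v-c_v\ge\min\{5\tau,N\}. \tag{A.5}$$

Suppose first that some survivor on the wire has in-degree at least $N$. The number of other non-source survivors on the wire equals the number of its internal survivors, which is at least $c_v$. Each of them has an in-neighbor. So $E_v\ge N+c_v$, and (A.5) holds.

Now suppose that all in-degrees on the wire are below $N$. Let $z=(v,t)$ be a non-source survivor, and let $(v,t-\ell)$ be the preceding survivor. Let $i(z)$ be the number of isolated vertices between the two. Let $c(z)=1$ if $(v,t-\ell)$ is charged, and $c(z)=0$ otherwise. We claim that
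$$\deg^-(z)\ge5\ell-i(z)+c(z). \tag{A.6}$$
Summing (A.6) along the wire gives (A.5).

To prove the claim, we bound the terms in Lemma 5.1(b). First, $1+|\partial R_t|=5$. Next, if $c(z)=1$, then $(v-e_1,t-\ell)$ is eliminated and has an edge into $R$. So $v\in\partial R_{t-\ell}$, and this term contributes at least $c(z)$.

Finally, let $t-\ell<\theta<t$. Then $v\in R_\theta$, and $|R_\theta|\ge2$ unless $(v,\theta)$ is isolated. By Lemma 5.1(c), $\Gamma(R_\theta)$ misses at least one site. Call $\theta$ *exceptional* if it misses exactly one. By Lemma A.1, $|\partial R_\theta|\ge4$, and $|\partial R_\theta|\ge5$ unless $(v,\theta)$ is isolated or $\theta$ is exceptional. This proves (A.6) when no $\theta$ is exceptional.

Suppose that $\theta$ is exceptional. By Lemma 5.1(c), $z$ has $N-1$ in-neighbors below layer $\theta$, so it has no others. By Lemma 5.1(a), $R_{\theta'}$ is then the ball of radius $t-\theta'$ around $v$ for every $\theta\le\theta'\le t$. Balls grow strictly until they fill the torus, so only one index is exceptional.

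Moreover, $\Gamma(R_\theta)$ has $N-1>13$ sites, so $\theta<t-1$. The set $R_{t-1}$ is a ball of radius one, and $|\partial R_{t-1}|=8$. This surplus covers the one unit that may be missing at $\theta$. Hence (A.6) holds in this case as well. ∎
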